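\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dist}{\mathcal{D}}
\newcommand{\Exp}[1]{\mathit{Exp}[#1]}
\newcommand{\ft}{\preceq}
\newcommand{\safe}{\sqsubseteq}
\newcommand{\pll}{\mathbin{\|}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}[1]{\langle #1\rangle}
\newcommand{\fF}{\mathsf{F}}
\newcommand{\fS}{\mathsf{S}}
\newcommand{\fC}{\mathsf{C}}
\newcommand{\fD}{\mathsf{D}}
\newcommand{\fG}{\mathsf{G}}

\title{Rigidity and Undecidability of Anomaly-Free Composition\\
for Semi-Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

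\begin{document}
\maketitle

\begin{abstract}
A parallel timing anomaly occurs when a component is replaced by a faster one
and the system fails to become faster. We study when this is impossible for the
faster-than relation and the synchronous composition of Pedersen, Bacci and
Larsen, where schedulers may remember past actions.
We prove that a residence-time composition function is free of anomalies if and
only if it \emph{adds} the two residence times and applies a fixed increasing
random time change. If two instantaneous steps compose to an instantaneous step,
the time change is a L\'evy subordinator.
For continuous composition functions we characterise the non-blocking contexts
that cause no anomaly for any pair of components. For finite contexts and
exponential residence times, this condition can be checked state by state.
Finally, when rates are combined by minimum, maximum or product, we show that it
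is undecidable whether a given faster component remains faster in every context,
even with a single action. For minimum and product this holds already when the
faster component is a Poisson process.
\end{abstract}

\section{Introduction}
A real-time system is usually improved one component at a time. This is sound
only if a local gain in speed cannot turn into a global loss. Such losses are
called \emph{timing anomalies}, and they are well known from multiprocessor
scheduling~\cite{Graham} and processor design~\cite{LS}.

Pedersen, Bacci and Larsen~\cite{PBL} study the problem for semi-Markov decision
processes. A process is faster than another if it is at least as likely to
complete any given sequence of actions by any given deadline. Two processes run
in parallel by moving in lockstep, and a \emph{composition function} combines
their residence times. The authors exhibit anomalies for minimum, maximum and
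product composition. They also give a decidable sufficient condition for
avoiding anomalies, which involves the context and both components and
essentially excludes non-determinism. They close with two questions. Is there a
condition on the context alone? And where is the boundary of decidability?

A replacement involves a composition function, a context and a pair of
components. In this paper we ask, for each of the three, when it is safe.

\emph{Composition functions.} We classify the anomaly-free composition functions,
with no regularity assumption (Theorem~\ref{thm:op}). They are all sequential:
the two residence times are added, and the sum is read on a random clock. In
particular, the three examples of~\cite{PBL} cannot be repaired by another way of
overlapping the two delays. Among functions that act on exponential rates, only
the constant ones are anomaly-free.

\emph{Contexts.} For every continuous composition function, we give a necessary
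and sufficient condition on a context for the absence of anomalies
(Theorem~\ref{thm:context}). The context may be infinite, non-deterministic and
probabilistically branching. We require only that it is \emph{non-blocking},
meaning that each reachable state has a transition. For finite contexts with
exponential residence times the condition is local: either all states ignore the
speed of the component, or all apply the same affine map to its mean residence
time (Theorem~\ref{thm:markov}). These results use components that can deadlock,
as the model allows. Theorem~\ref{thm:total} shows that, in the exponential case,
a similar rigidity holds without such components.

\emph{Pairs of components.} It remains to strengthen the relation, by requiring
that a component be faster in every context. We study this for finite
deadlock-free processes with exponential residence times and the three
compositions of~\cite{PBL}. The results are as follows, where ``branching'' means
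probabilistic branching.
\begin{center}
\begin{tabular}{l|ccc}
 & minimum & product & maximum\\ \hline
slower component has no branching & polynomial time & polynomial time & polynomial time\\
faster component has no branching & undecidable & undecidable & polynomial time\\
no restriction & undecidable & undecidable & undecidable
\end{tabular}
\end{center}
Undecidability holds with one action, and with the promise that the new component
is faster in isolation (Theorem~\ref{thm:undec}). For the two undecidable entries
of the middle row, we first characterise the relation by product moments of the
rates (Theorem~\ref{thm:moments}). We also deduce that no decidable precongruence
lies between pathwise domination and the faster-than relation.

\textbf{Related Work.}
The faster-than relation originates with Pedersen, Fijalkow, Bacci, Larsen and
Mardare~\cite{PFBLM}, who prove it undecidable with several labels and
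Positivity-hard with one. Like them we reduce from probabilistic automata. In our
reduction the faster-than relation always holds, and the input word is supplied
by the \emph{speeds} of the context. Simulation-based comparisons of
continuous-time chains are studied in~\cite{BKHW}, and compositional faster-than
relations for non-probabilistic process algebras in~\cite{MT,LV}.
Hillston~\cite{Hillston} compares ways of synchronising rates.

Mu, Pomatto, Strack and Tamuz~\cite{MPST} classify the monotone real-valued
statistics that are additive under convolution. Our maps take distributions as
values, but branching forces them to respect mixtures, and this brings us to the
classical description of the characters of a measure algebra. We also borrow two
other devices. The use of Pr\'ekopa's theorem to compare weighted sums appears in
Yu~\cite{Yu}, and the idea of hiding signed weights in a stochastic automaton goes
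back to Turakainen~\cite{Turakainen}.

\section{Notation and Preliminaries}
Let $\dist$ be the set of probability measures on $\mathbb{R}_{\geq0}$, let
$\delta_t$ be the Dirac measure at $t$, and let $\Exp{\lambda}$ be the exponential
distribution with rate $\lambda$. For a finite measure $\mu$ on
$\mathbb{R}_{\geq0}$ we write $|\mu|$ for its mass, $F_\mu(t)=\mu([0,t])$, and
$\widehat\mu(s)=\int e^{-st}\mu(\mathrm dt)$. A non-zero measure has a positive
Laplace transform, so it can be cancelled from an equation between convolutions.

We write $\mu\ft\nu$ if $F_\mu\geq F_\nu$ everywhere. This is a partial order,
and it is preserved by sums and convolutions. It implies
$\int u\,\mathrm d\mu\geq\int u\,\mathrm d\nu$ for every non-negative
non-increasing $u$, so in particular $|\mu|\geq|\nu|$ and
$\widehat\mu\geq\widehat\nu$. We fix a finite non-empty set $L$ of actions.

\begin{definition}
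A \emph{semi-Markov decision process}, or \emph{process}, is a tuple
$M=(S,s_0,\tau,\rho)$. Here $S$ is a countable set with start state $s_0$, each
$\tau(s,a)$ with $a\in L$ is a subprobability measure on $S$, and
$\rho(s)\in\dist$ is the residence time of $s$. For a word
$x=x_1\dots x_n\in L^+$, a path $\pi=\pi_1\dots\pi_n$ with $\pi_1=s_0$ has weight
\[
p^M_x(\pi)=\tau(\pi_1,x_1)(\pi_2)\cdots\tau(\pi_{n-1},x_{n-1})(\pi_n)
\cdot\tau(\pi_n,x_n)(S).
\]
The \emph{completion measure} of $x$ is
$M_x=\sum_\pi p^M_x(\pi)\,\rho(\pi_1)*\dots*\rho(\pi_n)$. A process $U$ is
\emph{faster than} $V$, written $U\ft V$, if $U_x\ft V_x$ for all $x$. They are
\emph{equally fast} if also $V\ft U$.
\end{definition}

The definition in~\cite{PBL} asks that for every scheduler of $V$, every word and
every deadline, some scheduler of $U$ does at least as well. If schedulers may
remember past actions, the best one for $x$ simply plays $x$, and we obtain the
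definition above. With one action, schedulers play no role at all.

A process is \emph{total} if every $\tau(s,a)$ has mass one, and
\emph{non-blocking} if every reachable state has a transition for some action.
It has a \emph{deterministic kernel} if every $\tau(s,a)$ is supported on at most
one state, and it is \emph{Markovian} if all residence times are exponential.
A process described without reference to actions treats all actions alike.
The \emph{chain} $\ch{\mu_1,\dots,\mu_n}$ visits $n$ states with these residence
times, and then loops in a final state with residence time $\Exp1$.

\begin{definition}
A \emph{composition function} is a commutative map
$\star\colon\dist\times\dist\to\dist$. The process $U\pll W$ has pairs of states as
its states, products of transition probabilities as its transition probabilities,
and residence times $\rho_U(u)\star\rho_W(w)$. An \emph{anomaly} is a triple with
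$U\ft V$ and $U\pll W\not\ft V\pll W$. A context $W$ is \emph{anomaly-free} if it
occurs in no anomaly, and $\star$ is anomaly-free if all contexts are.
\end{definition}

\emph{Minimum} and \emph{maximum composition} are given by
$F_{\mu\star\nu}=\min\{F_\mu,F_\nu\}$ and $F_{\mu\star\nu}=\max\{F_\mu,F_\nu\}$.
A \emph{rate function} is a symmetric map $f\colon(0,\infty)^2\to(0,\infty)$, acting
by $\Exp\lambda\star\Exp\theta=\Exp{f(\lambda,\theta)}$. Whenever we use a rate
function, all processes are understood to be Markovian. Minimum and maximum
composition restrict to $f=\min$ and $f=\max$, and \emph{product composition} is
$f(\lambda,\theta)=\lambda\theta$.

The effect of a context $W$ along a word $x$ of length $n$ is described by
\[
\Phi_x(\mu_1,\dots,\mu_n)=\sum_\pi p^W_x(\pi)\,
(\mu_1\star\rho_W(\pi_1))*\dots*(\mu_n\star\rho_W(\pi_n)).
\]
Indeed, path weights multiply under composition, so
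\begin{equation}\label{eq:comp}
(U\pll W)_x=\sum_\pi p^U_x(\pi)\,\Phi_x(\rho_U(\pi_1),\dots,\rho_U(\pi_n)).
\end{equation}

\section{Anomaly-Free Composition Functions}
We first describe the random clocks that appear in the classification.

\begin{definition}
A \emph{time change} is a family $k=(k_t)_{t\geq0}$ in $\dist$ such that
\[
\widehat{k_t}(s)=\widehat\kappa(s)\,e^{-t\psi(s)}
\]
for some function $\psi\geq0$. We call $\kappa=k_0$ its \emph{overhead} and $\psi$
its \emph{exponent}. It is \emph{increasing} if $k_t\ft k_{t'}$ whenever
$t\leq t'$. For a finite measure $\mu$ we put $k[\mu]=\int k_t\,\mu(\mathrm dt)$.
\end{definition}

The family is weakly continuous in $t$, so the integral is defined, and its
transform is $\widehat\kappa\cdot(\widehat\mu\circ\psi)$. If $k$ is increasing,
then $\mu\ft\nu$ implies $k[\mu]\ft k[\nu]$, because $F_{k_t}(r)$ is
non-increasing in $t$.

When $\kappa=\delta_0$ we have $k_t*k_{t'}=k_{t+t'}$. Thus $k_t$ is the law at time
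$t$ of a \emph{subordinator}, a non-decreasing process with stationary independent
increments, and $k$ is increasing. The possible exponents are then
$\psi(s)=cs+\int(1-e^{-sr})N(\mathrm dr)$, where $c\geq0$ and $N$ is a positive
measure on $(0,\infty)$ with $\int\min\{1,r\}N(\mathrm dr)<\infty$~\cite{SSV}.

The next lemma is the usual argument for characters of a measure algebra. A map on
$\dist$ is \emph{affine} if it preserves finite mixtures.

\begin{lemma}\label{lem:char}
Let $\varphi\colon\dist\to\dist$ be affine, and suppose that
$\varphi(\mu)*\varphi(\nu)=\varphi(\delta_0)*\varphi(\mu*\nu)$ for all $\mu,\nu$.
Then $k_t=\varphi(\delta_t)$ is a time change and $\varphi(\mu)=k[\mu]$.
\end{lemma}
\begin{proof}
Fix $s$ and put
$\chi(\mu)=\widehat{\varphi(\mu)}(s)/\widehat{\varphi(\delta_0)}(s)$. This function
is positive, bounded, affine and multiplicative under convolution, so $\chi\leq1$.
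Hence $t\mapsto\chi(\delta_t)$ is multiplicative and non-increasing, and it equals
$e^{-t\psi(s)}$ for some $\psi(s)\geq0$.

Being affine and bounded, $\chi$ extends to a linear functional on finite signed
measures that is continuous in total variation. Let $\eta=\Exp1$. The map
$t\mapsto\delta_t*\eta$ is continuous in total variation, so
$\mu*\eta=\int\delta_t*\eta\;\mu(\mathrm dt)$ as a Bochner integral. Applying $\chi$
and dividing by $\chi(\eta)$ gives $\chi(\mu)=\widehat\mu(\psi(s))$.
\end{proof}

\begin{theorem}\label{thm:op}
A composition function $\star$ is anomaly-free if and only if there is an
increasing time change $k$ such that
\[
\mu\star\nu=k[\mu*\nu]\qquad\text{for all }\mu,\nu\in\dist.
\]
Every other composition function has an anomaly in which all three processes are
finite, total, and treat all actions alike.
\end{theorem}
\begin{proof}
If $\star$ has this form, comparing transforms gives
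$(U\pll W)_x=\kappa^{*(n-1)}*k[U_x*W_x]$ for words of length $n$. The right-hand
side is monotone in $U_x$.

Conversely, suppose that there is no anomaly of the stated kind. Put
$\varphi(\mu)=\mu\star\delta_0$ and $\kappa=\varphi(\delta_0)$. We have
$\ch{\delta_0,\mu}\ft\ch{\mu,\delta_0}$. After two steps, the contexts
$\ch{\nu,\delta_0}$ and $\ch{\delta_0,\nu}$ give, respectively,
\[
\varphi(\nu)*\varphi(\mu)\ft(\mu\star\nu)*\kappa
\qquad\text{and}\qquad
\kappa*(\mu\star\nu)\ft\varphi(\mu)*\varphi(\nu).
\]
Also $\ch{\delta_0,\mu*\nu}\ft\ch{\mu,\nu}\ft\ch{\mu*\nu,\delta_0}$, so the context
$\ch{\delta_0,\delta_0}$ gives
\[
\kappa*\varphi(\mu*\nu)\ft\varphi(\mu)*\varphi(\nu)\ft\varphi(\mu*\nu)*\kappa.
\]
All these measures are therefore equal. Cancelling $\kappa$ yields
$\mu\star\nu=\varphi(\mu*\nu)$.

The chain $\ch{\delta_0,\,c\mu+(1-c)\nu}$ is equally fast as the process in which
its second state is split into two, entered with probabilities $c$ and $1-c$ and
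having residence times $\mu$ and $\nu$. Composing both with
$\ch{\delta_0,\delta_0}$ and cancelling $\kappa$ shows that $\varphi$ is affine.
By Lemma~\ref{lem:char}, $\varphi=k[\cdot]$ for a time change $k$. It is increasing
because $\ch{\delta_t}\ft\ch{\delta_{t'}}$ for $t\leq t'$.
\end{proof}

Notice that $\mu\star\nu=\varphi(\mu*\nu)$ was derived from chains alone. So
anomaly-free composition is sequential even in the absence of branching.

\begin{corollary}
The anomaly-free composition functions with $\delta_0\star\delta_0=\delta_0$ are
exactly those that evaluate a fixed subordinator at the sum of two independent
residence times. The associative anomaly-free composition functions are exactly
$\mu\star\nu=\kappa$ and $\mu\star\nu=\kappa*\mu*\nu$, for $\kappa\in\dist$.
\end{corollary}
\begin{proof}
The first claim is the case $\kappa=\delta_0$. For the second, the equation
$(\delta_t\star\delta_0)\star\delta_0=\delta_t\star(\delta_0\star\delta_0)$ gives
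$\psi\circ\psi=\psi$. The function $\psi=\log(\widehat{k_0}/\widehat{k_1})$ is
analytic on $(0,\infty)$ and tends to $0$ at $0$. If it is not zero, it is the
identity on an interval, and hence everywhere. The two listed forms are clearly
associative and covered by Theorem~\ref{thm:op}.
\end{proof}

\begin{example}
With overhead, the exponent need not belong to a subordinator. Put $z=e^{-s}$,
$Q=1+z-\frac12z^2+z^3+z^4$, $\widehat\kappa=(1+z)/2$ and $\psi=Q(1)-zQ(z)$. Both
$Q^2$ and $(1+z)Q$ have non-negative coefficients, and hence so does
$\widehat\kappa e^{-t\psi}$. This defines a time change. It is increasing, because
$\widehat{k_t}/(1-z)$ generates the distribution function of $k_t$ and
$\psi/(1-z)$ has non-negative coefficients. However, the measure $N$ would have a
negative atom at $3$.
\end{example}

Rate functions are not covered by Theorem~\ref{thm:op}, since they are defined on
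exponential distributions only. For them nothing non-trivial survives.

\begin{proposition}
A rate function is anomaly-free if and only if it is constant.
\end{proposition}
\begin{proof}
For $\lambda>\theta$, the chain $U=\ch{\Exp\lambda,\Exp\theta}$ is faster than
$V=\ch{\Exp\theta,\Exp\lambda}$. The contexts $U$ and $V$ give opposite
inequalities between $\Exp{f(\lambda,\lambda)}*\Exp{f(\theta,\theta)}$ and
$\Exp{f(\lambda,\theta)}^{*2}$. So these measures are equal, and comparing the
poles of their transforms gives
$f(\lambda,\lambda)=f(\lambda,\theta)=f(\theta,\theta)$. Conversely, if $f=c$,
then $(U\pll W)_x=|U_x||W_x|\Exp c^{*n}$, which is monotone in $U_x$.
\end{proof}

\section{Anomaly-Free Contexts}
We now fix the composition function and ask which contexts are safe. The starting
point is that a safe context has to respect linear relations between convolutions.
Call $\mu$ and $\nu$ \emph{commensurate} if $F_\mu\geq\varepsilon F_\nu$ and
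$F_\nu\geq\varepsilon F_\mu$ for some $\varepsilon\in(0,1]$. Any two exponential
distributions are commensurate, and so are any two distributions with an atom at
$0$.

\begin{lemma}\label{lem:exchange}
Let $W$ be anomaly-free and let $x$ have length $n\geq2$. Consider a finite relation
$\sum_jc_j\,\mu_{j1}*\dots*\mu_{jn}=0$ with non-zero real coefficients. Suppose that
$\mu_{j1}=\mu$ whenever $c_j>0$ and $\mu_{j1}=\nu$ whenever $c_j<0$, where $\mu$ and
$\nu$ are commensurate. Then $\sum_jc_j\,\Phi_x(\mu_{j1},\dots,\mu_{jn})=0$. The same
holds for rate functions and exponential distributions.
\end{lemma}
\begin{proof}
Scale so that $\sum|c_j|\leq1$. Branch $j$ is a line of states with residence times
$\mu_{j2},\dots,\mu_{jn}$. In its \emph{complete} version, the last state moves to
a state without transitions. In its \emph{truncated} version, the last state
itself has no transitions.

The process $V$ starts with residence time $\nu$. For each $c_j<0$ it enters the
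complete branch $j$ with probability $\varepsilon|c_j|$. The process $U$ starts
with residence time $\mu$. For each $c_j>0$ it enters the complete branch $j$ with
probability $\varepsilon c_j$, and for each $c_j<0$ it enters the truncated branch
$j$ with probability $|c_j|$.

On words shorter than $n$, the truncated branches alone make $U$ faster, since
$\mu\ft\varepsilon\nu$. On words of length $n$ the completion measures agree by the
relation, and on longer words they vanish. So $U\ft V$, and~\eqref{eq:comp} gives
\[
\sum_{c_j>0}c_j\,\Phi_x(\mu_{j1},\dots,\mu_{jn})\ft
\sum_{c_j<0}|c_j|\,\Phi_x(\mu_{j1},\dots,\mu_{jn}).
\]
Changing all signs gives the opposite inequality.
\end{proof}

\subsection{General Residence Times}
We call $\star$ \emph{continuous} if $\mu\mapsto\mu\star\nu$ is weakly continuous
for every $\nu$. Minimum and maximum composition are continuous. The next theorem
says that a safe context can only put the component on one fixed random clock and
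add a delay of its own.

\begin{theorem}\label{thm:context}
Let $\star$ be continuous and let $W$ be non-blocking. Then $W$ is anomaly-free if
and only if there are an increasing time change $k$ and subprobability measures
$K_x$ such that
\[
\Phi_x(\mu_1,\dots,\mu_n)=K_x*k[\mu_1*\dots*\mu_n]
\]
for all words $x$ and all $\mu_1,\dots,\mu_n\in\dist$, where $n$ is the length
of $x$.
\end{theorem}
\begin{proof}
By~\eqref{eq:comp} the condition gives $(U\pll W)_x=K_x*k[U_x]$, so it is
sufficient.

Let $W$ be anomaly-free, with start state $w_0$. Put
$\varphi(\mu)=\mu\star\rho_W(w_0)$ and $\kappa=\varphi(\delta_0)$. Every path begins
in $w_0$, so we can write
$\Phi_x(\mu_1,\dots,\mu_n)=\varphi(\mu_1)*\Psi_x(\mu_2,\dots,\mu_n)$. Let
$K_x=\Psi_x(\delta_0,\dots,\delta_0)$. We claim that
\begin{equation}\label{eq:collapse}
\Phi_x(\mu_1,\dots,\mu_n)=\Phi_x(\mu_1*\dots*\mu_n,\delta_0,\dots,\delta_0)
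=K_x*\varphi(\mu_1*\dots*\mu_n).
\end{equation}
This is trivial for $n=1$. For $n\geq2$ it follows from Lemma~\ref{lem:exchange} if
every $\mu_i$ has an atom at $0$. In general, replace $\mu_i$ by
$(1-\varepsilon)\mu_i+\varepsilon\delta_0$ and let $\varepsilon\to0$. The transforms
of both sides converge, by continuity and dominated convergence.

Since $W$ is non-blocking, some word $x$ of length two has $K_x\neq0$. For this
word, \eqref{eq:collapse} reads $\varphi(\mu)*\Psi_x(\nu)=K_x*\varphi(\mu*\nu)$. In
particular $\kappa*\Psi_x(\nu)=K_x*\varphi(\nu)$. Combining the two equations and
cancelling $K_x$ gives $\varphi(\mu)*\varphi(\nu)=\kappa*\varphi(\mu*\nu)$.
Lemma~\ref{lem:exchange}, with all first entries equal to $\delta_0$, shows that
$\nu\mapsto\kappa*\Psi_x(\nu)$ is affine, and hence so is $\varphi$. By
Lemma~\ref{lem:char}, $\varphi=k[\cdot]$. Comparing $\ch{\delta_t}$ and
$\ch{\delta_{t'}}$ on an action enabled in $w_0$ shows that $k$ is increasing.
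\end{proof}

\begin{corollary}
Under minimum or maximum composition, a non-blocking context is anomaly-free if
and only if every reachable state has residence time $\delta_0$.
\end{corollary}
\begin{proof}
For such a context, $(U\pll W)_x$ is $|W_x|U_x$ or $|W_x||U_x|\delta_0$,
respectively, so it is anomaly-free. Conversely, let $|W_x|>0$, and let
$Y_1,\dots,Y_n$ be the residence times of $W$ conditioned on completing $x$. Let
$m=\max$ for minimum composition and $m=\min$ for maximum composition. Taking all
$\mu_i=\delta_t$ in Theorem~\ref{thm:context} gives
\[
\E\,e^{-s\sum_im(t,Y_i)}=e^{-nt\psi(s)}\,\E\,e^{-s\sum_im(0,Y_i)}.
\]
Let $t\to\infty$. If $m=\min$, the left side has a positive limit. So $\psi=0$, and
the right side is $1$. If $m=\max$, the left side is asymptotic to $e^{-nts}$. So
$\psi(s)=s$, and the last expectation is $1$. In both cases all $Y_i$ vanish almost
surely. Every reachable state lies on a path of positive weight, since $W$ is
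non-blocking.
\end{proof}

\subsection{Exponential Residence Times}
In this subsection $f$ is a continuous rate function and $W$ is finite, Markovian
and non-blocking. It is convenient to use means instead of rates. The
\emph{response} of a state $w$ with rate $\theta_w$ is
\[
g_w(a)=1/f(1/a,\theta_w),
\]
the mean of the composite residence time when the component has mean $a$. The
exponential distribution with mean $a$ has transform $e_a(s)=1/(1+as)$. For a fixed
word $x$, the transform of $\Phi_x$ at means $a_1,\dots,a_n$ is the rational
function
\[
\Phi(a_1,\dots,a_n)=\sum_\pi p(\pi)\prod_{m=1}^ne_{g_{\pi_m}(a_m)},
\]
where $\pi$ ranges over the paths of $W$ with weight $p(\pi)=p^W_x(\pi)>0$. From
$(a-b)e_ae_b=ae_a-be_b$ we get
\begin{equation}\label{eq:three}
(a-b)e_ae_b-(a-c)e_ae_c=(c-b)e_ce_b.
\end{equation}
The difficulty is that different paths of $W$ might compensate for one another.
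The next lemma separates them by following a pole of $\Phi$ as it moves.

\begin{lemma}\label{lem:poles}
Fix a position $i$. Let $I\neq\emptyset$ consist of all other positions, possibly
except position $1$. For $j\in I$, write $\Phi(a,b)$ for $\Phi$ with $a_i=a$,
$a_j=b$ and the other arguments fixed. Suppose that for every such choice and all
$b,c>0$, the poles of
\begin{equation}\label{eq:poles}
(a-b)\Phi(a,b)-(a-c)\Phi(a,c)
\end{equation}
stay in a finite set as $a$ varies. Let $\pi^*$ be a path of positive weight such
that $g=g_{\pi^*_i}$ is not constant. Then there is a function
$\ell(a)=\alpha a+\beta$ with $\alpha>0$ such that $g_{\pi^*_j}=\ell$ for all
$j\in I$, and $g$ agrees with $\ell$ at infinitely many points.
\end{lemma}
\begin{proof}
By continuity, $g$ takes infinitely many values. There are finitely many paths, so
there is an infinite set $A$ on which $g$ is injective and on which
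$J=\{\pi\mid g_{\pi_i}(a)=g(a)\}$ does not depend on $a$. Note that $\pi^*\in J$.
Rescale the weights so that $\sum_{\pi\in J}p(\pi)=1$. Fix $j\in I$ and the
arguments outside $\{i,j\}$, and put
\[
q_\pi=p(\pi)\prod_{m\neq i,j}e_{g_{\pi_m}(a_m)},\qquad
q=\sum_{\pi\in J}q_\pi,\qquad
R_b=\sum_{\pi\in J}q_\pi\,e_{g_{\pi_j}(b)}.
\]

\textbf{(Residues)} Fix $b$, take $c=1$, and let $s_a=-1/g(a)$. For all but finitely
many $a\in A$, the point $s_a$ is not a pole of~\eqref{eq:poles}, nor of any factor
that does not involve $a$. Multiplying~\eqref{eq:poles} by $1+g(a)s$ and letting
$s\to s_a$ gives
\[
(a-b)R_b(s_a)=(a-1)R_1(s_a).
\]
Since $R_b(0)=1$, we may define the rational function $\omega=R_1/R_2-1$. It
satisfies $\omega(0)=0$, and $\omega(s_a)=1/(1-a)$ for all but finitely many
$a\in A$. The rational functions $R_1/R_b$ and $1+(b-1)\omega$ agree at infinitely
many points $s_a$. Hence
\begin{equation}\label{eq:Rb}
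R_b=\frac{R_1}{1+(b-1)\omega}\qquad\text{for all }b>0.
\end{equation}

\textbf{(Large $b$)} Take a closed disc around $0$ in which $R_1$ has no zeros or
poles, the functions $\omega$ and $q_\pi$ have no poles, and $\omega$ vanishes only
at $0$. The $q_\pi$ are positive on the real points of the disc, so no cancellation
occurs there. Thus the poles of $R_b$ in the disc are exactly the numbers
$-1/g_{\pi_j}(b)$, $\pi\in J$, that lie in it. In particular they are negative.

By~\eqref{eq:Rb}, these poles are also the solutions of $\omega=-1/(b-1)$. Let $d$
be the order of the zero of $\omega$ at $0$. For large $b$ there are $d$ solutions
in the disc, and their arguments approach $d$ equally spaced directions. So $d=1$
and $\alpha=\omega'(0)>0$.

It follows that $R_b(\sigma/b)\to1/(1+\alpha\sigma)$ as $b\to\infty$, for every
$\sigma>0$. If some $g_{\pi_j}(b)$ with $\pi\in J$ stayed bounded along a sequence
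$b\to\infty$, this limit would be at least $p(\pi)$ for every $\sigma$, which is
false. So for large $b$ all the numbers $-1/g_{\pi_j}(b)$ lie in the disc, and they
coincide. Writing $G(b)$ for the common value of $g_{\pi_j}(b)$, we have
$R_b=q\,e_{G(b)}$. Differentiating this and~\eqref{eq:Rb} at $s=0$ gives
$G(b)=\alpha b+\beta=:\ell(b)$ for large $b$.

\textbf{(All $b$)} The identity $R_1\cdot(1+\ell(b)s)=q\cdot(1+(b-1)\omega)$ now
holds for large $b$. Both sides are affine in $b$, so it holds for all $b$, and
\begin{equation}\label{eq:allb}
R_b=q\,e_{\ell(b)}\qquad\text{for all }b>0.
\end{equation}
Therefore $\omega=\alpha s/(1+\ell(1)s)$, and $\omega(s_a)=1/(1-a)$ becomes
$g(a)=\ell(a)$. This holds for all but finitely many $a\in A$, so $\ell$ depends
neither on $j$ nor on the fixed arguments.

We have shown that $g_{\pi_m}=\ell$ at large arguments, for all $m\in I$ and
$\pi\in J$. Choose the fixed arguments that large. All paths share their first
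state, so $q_\pi=p(\pi)q$, and~\eqref{eq:allb} becomes
$\sum_{\pi\in J}p(\pi)e_{g_{\pi_j}(b)}=e_{\ell(b)}$. Comparing poles gives
$g_{\pi_j}(b)=\ell(b)$ for all $b>0$ and $\pi\in J$.
\end{proof}

\begin{theorem}\label{thm:markov}
Let $f$ be a continuous rate function and $W$ a finite non-blocking Markovian
context. Then $W$ is anomaly-free if and only if either every reachable state has
a constant response, or all reachable states have the same response
$a\mapsto\alpha a+\beta$, with $\alpha>0$ and $\beta\geq0$.
\end{theorem}
\begin{proof}
If all responses are constant, $(U\pll W)_x$ is $|U_x|$ times a measure that does
not depend on $U$. In the second case we use
\begin{equation}\label{eq:mobius}
e_{\alpha a+\beta}=e_\beta\cdot(e_a\circ\psi),\qquad
\psi(s)=\frac{\alpha s}{1+\beta s}.
\end{equation}
This $\psi$ is the exponent of a subordinator $k$. It is a linear drift if
$\beta=0$, and otherwise a compound Poisson process with exponential jumps. So
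$(U\pll W)_x=|W_x|\,\kappa^{*n}*k[U_x]$, where $\widehat\kappa=e_\beta$. In both
cases the expression is monotone in $U_x$.

Conversely, let $W$ be anomaly-free, and take a word of length $n\geq3$. By
Lemma~\ref{lem:exchange}, $\Phi$ is symmetric in all its arguments. By the same
lemma and~\eqref{eq:three}, the expression~\eqref{eq:poles} equals
$(c-b)\Phi(c,b)$ when $i,j\neq1$. By symmetry this holds for all $i\neq j$. So
Lemma~\ref{lem:poles} applies to every $i$, with $I$ the set of all other
positions.

Suppose that one response on a path of positive weight is not constant. Then all
the others equal one non-constant affine function. Applying the lemma at another
position shows that the first response equals it too. Every reachable state lies
on a path of positive weight and length at least three, and all paths contain the
start state. This proves the dichotomy, and $\beta\geq0$ because responses are
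positive.
\end{proof}

\begin{example}
For product composition $g_w(a)=a/\theta_w$. For the rate function
$\lambda\theta/(\lambda+\theta)$ we have $g_w(a)=a+1/\theta_w$. In both cases a
finite non-blocking context is anomaly-free exactly when all its reachable states
have the same rate, which one graph search decides. For minimum, maximum and the
sum of rates, no response is affine, so no such context is anomaly-free.
\end{example}

Lemma~\ref{lem:exchange} uses components that can deadlock. The following theorem
shows that, from the second step on, the rigidity does not come from them.

\begin{theorem}\label{thm:total}
Let $f$ and $W$ be as in Theorem~\ref{thm:markov}, and suppose that no reachable
state has a constant response. The following are equivalent.
\begin{enumerate}
\item Whenever two finite total Markovian processes are equally fast, so are their
compositions with $W$.
\item For every transition $w\to w'$ whose source is reachable in one or more
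steps, $g_w$ is affine and $g_w=g_{w'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (2). Equally fast total processes have the same initial mean $a_1$. Write
$\widehat{U_x}=e_{a_1}R$. By~\eqref{eq:mobius}, a path $\pi$ of $W$ contributes
$p(\pi)\,e_{g_{\pi_1}(a_1)}\,e_\beta^{n-1}\cdot(R\circ\psi)$ to the transform of
$(U\pll W)_x$, where $\beta$ and $\psi$ depend only on $\pi$. This is determined by
$a_1$ and $U_x$, so (1) holds.

Assume (1). Take a word of length $n\geq3$ and a position $2\leq j<n$. Let $[a,b]$
denote the sequence of means with $a$ at position $n$, with $b$ at position $j$, and
with fixed values elsewhere. For $a\neq c$ consider the formal combination
\[
Z_a=\frac{a-b}{a-c}[a,b]-\frac{c-b}{a-c}[c,b]-[a,c].
\]
By~\eqref{eq:three}, the corresponding combination of convolutions is zero. If we
delete position $n$ from each sequence, the result does not depend on $a$.

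Fix $a'\neq c$. If $Z_a-Z_{a'}$ is not zero, its positive and negative parts have
equal mass, and we normalise them to two distributions on sequences. Each defines a
total process that starts with mean $a_1$, chooses a sequence at its first
transition, and follows it as a chain. The two processes have the same law for
their first $n-1$ means and the same completion measure after $n$ steps, so they
are equally fast. Extending $\Phi$ linearly, we obtain
$\Phi(Z_a)=\Phi(Z_{a'})$. Thus~\eqref{eq:poles}, with $i=n$, equals
\[
(c-b)\Phi(c,b)+(a-c)\Phi(Z_{a'}),
\]
whose poles stay in a finite set. So Lemma~\ref{lem:poles} applies with
$I=\{2,\dots,n-1\}$.

A transition $w\to w'$ as in (2) ends some path of positive weight and length at
least three. So $g_w$ is affine and agrees with $g_{w'}$ at infinitely many points.
Since $w'$ has a transition of its own, $g_{w'}$ is affine too, and the two are
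equal.
\end{proof}

In particular, for $f=\min$ and $f=\max$, every finite non-blocking context has an
anomaly between two components that are total and equally fast.

\section{Anomaly-Free Replacements}
Since safe contexts are so rare, we turn to conditions on the components. In this
section $f$ is minimum, maximum or product, and $U$ and $V$ are finite, total and
Markovian.

\begin{definition}
We say that $U$ \emph{safely replaces} $V$, written $U\safe V$, if
$U\pll W\ft V\pll W$ for every Markovian context $W$.
\end{definition}

Let $\Lambda^U_1,\dots,\Lambda^U_n$ be the random rates of the states that $U$
visits along a word $x$, and similarly for $V$. A context is a weighted sum of its
paths, and each sequence of rates is realised by a chain. So $U\safe V$ if and only
if
\begin{equation}\label{eq:safe}
\E\bigl[\Exp{f(\Lambda^U_1,\theta_1)}*\dots*\Exp{f(\Lambda^U_n,\theta_n)}\bigr]\ft
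\E\bigl[\Exp{f(\Lambda^V_1,\theta_1)}*\dots*\Exp{f(\Lambda^V_n,\theta_n)}\bigr]
\end{equation}
for all words $x$ and all $\theta_1,\dots,\theta_n>0$.

\subsection{Deterministic Kernels}
In some cases the only safe improvements are those made step by step.

\begin{proposition}\label{prop:step}
Suppose that $V$ has a deterministic kernel, or that $f=\max$ and $U$ has one.
Then $U\safe V$ if and only if the rate of $u$ is at least that of $v$ for all
states $u$ of $U$ and $v$ of $V$ that are reachable by the same word. This is
decidable in polynomial time.
\end{proposition}
\begin{proof}
The condition implies~\eqref{eq:safe} because $f$ is monotone, and it is checked
by searching the product graph. For the converse, let $\lambda$ be the rate of the
deterministic process at position $n$.

Suppose that this process is $V$. For product and maximum, choose $\theta_n$ so
that it leaves all rates unchanged, and let the other $\theta_i$ tend to infinity.
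Then $\E\,e^{-t\Lambda^U_n}\leq e^{-t\lambda}$ for all $t$. For minimum, take
$\theta_n=\lambda$ and the other $\theta_i$ below all rates. Comparing means gives
$\E[1/\min\{\Lambda^U_n,\lambda\}]\leq1/\lambda$. In each case
$\Lambda^U_n\geq\lambda$ almost surely.

If the process is $U$ and $f=\max$, take $\theta_n=\lambda$ and the other
$\theta_i$ above all rates. Comparing means gives
$1/\lambda\leq\E[1/\max\{\Lambda^V_n,\lambda\}]$, so $\Lambda^V_n\leq\lambda$ almost
surely.
\end{proof}

In the remaining cases with a deterministic kernel, $U$ may be slower than $V$ at
some steps. Nevertheless, both the contexts and the deadlines can be eliminated.

\begin{theorem}\label{thm:moments}
Let $f$ be minimum or product, and let $U$ have a deterministic kernel. Write
$\lambda_1,\dots,\lambda_n$ for its rates along a word $x$. Then $U\safe V$ if and
only if
\[
\E\prod_{i\in I}\Lambda^V_i\leq\prod_{i\in I}\lambda_i
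\]
for every word $x$ and every set $I$ of positions in $x$.
\end{theorem}
\begin{proof}
Let $H_t(r)$ be the distribution function of $\Exp{r_1}*\dots*\Exp{r_n}$ at $t>0$.
Then
\begin{equation}\label{eq:H}
H_t(r)=r_1\cdots r_n\int_{u\geq0,\ \sum u_i\leq t}e^{-\sum r_iu_i}\,\mathrm du,
\end{equation}
which is asymptotic to $r_1\cdots r_nt^n/n!$ as $t\to0$.

Suppose that $U\safe V$, and let $I\neq\emptyset$. For minimum, take $\theta_i$
above all rates for $i\in I$ and below all rates otherwise. For product, take
$\theta_i=1$ for $i\in I$ and let the others tend to infinity. In both cases,
letting $t\to0$ afterwards in~\eqref{eq:safe} gives the inequality.

For the converse, write
\[
H_t(e^{y_1},\dots,e^{y_n})=\int_{\mathbb{R}^n}
\mathbf 1\Bigl[\sum_ie^{z_i-y_i}\leq t\Bigr]\prod_i\exp(z_i-e^{z_i})\,\mathrm dz.
\]
The integrand is log-concave in $(y,z)$. Pr\'ekopa's theorem~\cite{Prekopa} says
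that integrating some variables out of a log-concave function leaves a log-concave
function. So $\log H_t$ is concave in $y$. Let $\xi$ be its gradient at
$y=\log r$. We have $0\leq\xi_i\leq1$, because $H_t$ increases in $r_i$, while
$H_t/r_i$ decreases by~\eqref{eq:H}. Concavity gives
\[
H_t(r')\leq H_t(r)\prod_i(r_i'/r_i)^{\xi_i}\qquad\text{for all }r'.
\]
Take $r_i=f(\lambda_i,\theta_i)$ and $r_i'=f(\Lambda^V_i,\theta_i)$. Then
$r_i'/r_i\leq\Lambda^V_i/\lambda_i$, except possibly when $f=\min$ and
$\theta_i<\lambda_i$. In that case $r_i'/r_i\leq1$, and we replace $\xi_i$ by $0$.
The inequality of arithmetic and geometric means now yields
\begin{equation}\label{eq:tangent}
\E\,H_t(r')\leq H_t(r)\cdot
\E\prod_i\bigl(1-\xi_i+\xi_i\Lambda^V_i/\lambda_i\bigr).
\end{equation}
The last expectation is a convex combination of the numbers
$\E\prod_{i\in I}(\Lambda^V_i/\lambda_i)$, so it is at most $1$. This
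proves~\eqref{eq:safe}.
\end{proof}

\subsection{Undecidability}
Let $L$ consist of one action. Let $U_0$ be the Poisson process with rate $3/2$,
which has a single state. Let $V_0$ have two states with rates $1$ and $2$. It
starts in the former, and it always moves to each state with probability $1/2$.

\begin{theorem}\label{thm:undec}
The following problems are undecidable for finite total processes with one action,
rational transition probabilities and rates in $\{1,2\}$.
\begin{enumerate}
\item For each of minimum, maximum and product: given $U$ with $U\ft V_0$, does
$U\safe V_0$ hold?
\item For each of minimum and product: given $V$ with $U_0\ft V$, does
$U_0\safe V$ hold?
\end{enumerate}
\end{theorem}
\begin{proof}
It is undecidable whether a probabilistic automaton over $\{0,1\}$ with rational
probabilities accepts some word with probability above a given rational
threshold~\cite{Paz,BC}. Let $h(y)$ be the threshold minus the acceptance
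probability of $y$. We reduce from the question whether $h(y)\geq0$ for all $y$.

\textbf{(Construction)} We describe laws of rate sequences by polynomials in two
non-commuting letters, $\fF$ for rate $2$ and $\fS$ for rate $1$. Put
\[
\fC=(\fF+\fS)/2,\qquad\fD=\fF-\fS,\qquad\fG=2\fS-\fF.
\]
Let $c$ be the morphism with $c(0)=\fG\fF\fF$ and $c(1)=\fF\fG\fF$, and let
$b=\sum_yh(y)\,c(y)\,\fF\fF$. Substituting these polynomials on the transitions of
the automaton gives rational vectors $\gamma,\eta$ and matrices $M_\fF,M_\fS$ such
that the coefficient in $b$ of a word $z=z_1\dots z_m$ is
$b(z)=\gamma M_z\eta$, where $M_z=M_{z_1}\cdots M_{z_m}$.

For a small rational $\varepsilon>0$, we define a random source of letters. Its
control states are a neutral state and the pairs $(q,\sigma)$, where $q$ is a matrix
index and $\sigma=\pm1$.
\begin{itemize}
\item It starts in $(q,\operatorname{sgn}\gamma_q)$ with probability
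$\varepsilon|\gamma_q|$, and otherwise in the neutral state.
\item In $(q,\sigma)$ it emits $\fF$ with probability
$(1+\sigma\varepsilon\eta_q)/2$, and otherwise $\fS$. The joint probability of
emitting the letter $l$ and moving to $(q',\sigma\operatorname{sgn}M_l(q,q'))$ is
$\varepsilon|M_l(q,q')|$. All remaining probability leads to the neutral state.
\item In the neutral state it emits a fair letter and stays there.
\end{itemize}
We can compute an $\varepsilon$ for which these are valid probabilities and
$\frac12\varepsilon^{m+2}|b(z)|\leq4^{-m-1}$ for all $m$ and all $z$ of length $m$.
The source defines a finite total process, whose states are pairs of an emitted
letter and the next control state. We prefix it with a start state, whose rate is
specified below.

By induction, the probabilities of emitting $z$ and reaching $(q,+1)$ and $(q,-1)$
differ by $\varepsilon^{m+1}(\gamma M_z)_q$. Hence the probabilities of $z\fF$ and
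$z\fS$ differ by $\varepsilon^{m+2}b(z)$. Let $E_m$ be $\frac12\varepsilon^{m+2}$
times the part of $b$ of degree $m$. The law $P_n$ of the first $n$ letters then
satisfies $P_{n+1}=P_n\fC+E_n\fD$, so
\begin{equation}\label{eq:Pn}
P_n=\fC^n+\sum_{m<n}E_m\fD\fC^{n-m-1},\qquad |E_m|\leq2^{-m-2}\fC^m,
\end{equation}
where the inequality is coefficientwise.

\textbf{(Problem 1)} Let $U$ start with rate $2$ and then follow the source. The
laws of the first $n+1$ rates of $U$ and $V_0$ differ by
\[
\Delta_n=\fF P_n-\fS\fC^n=\fD\fC^n+\sum_{m<n}\fF E_m\fD\fC^{n-m-1}.
\]
If the letters are allowed to commute, this is $\fD$ times a polynomial with
non-negative coefficients, by~\eqref{eq:Pn} and $\fF\leq2\fC$. Since convolution is
commutative and $\Exp2\ft\Exp1$, we always have $U\ft V_0$.

Suppose that $h\geq0$. Then $\Delta_n$ is a non-negative combination of products
in which one factor is $\fD$ and each other factor is $\fF$, $\fC$ or $\fG$. At
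position $i$, a context turns $\fF$ into $\Exp{u_i}$ and $\fS$ into $\Exp{v_i}$,
where $u_i=f(2,\theta_i)$ and $v_i=f(1,\theta_i)$. For our three rate functions,
$v_i\leq u_i\leq2v_i$. So $\fD$ becomes a signed measure with a non-negative
distribution function. Moreover, $\fG$ becomes a \emph{positive} measure, since its
density is $2v_ie^{-v_it}-u_ie^{-u_it}\geq0$. Thus~\eqref{eq:safe} holds, and
$U\safe V_0$.

Conversely, suppose that~\eqref{eq:safe} holds for all rational $\theta_i$. Take
transforms at a positive integer $s$ and divide by $\prod_iu_i/(u_i+s)$. We find
that $\Delta_n\geq0$ when, at position $i$, we substitute
\[
\fF=1,\qquad\fS=r_i=\frac{v_i(u_i+s)}{u_i(v_i+s)}.
\]
Let $s\to\infty$. For minimum, maximum and product, respectively, the choices
$\theta_i=2,1,1$ give $r_i\to\frac12$, and the choices $\theta_i=1,2,s^2$ give
$r_i\to1$. Hence $\Delta_n\geq0$ for every $r\in\{\frac12,1\}^{n+1}$. At $r_i=1$ we
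have $(\fG,\fD)=(1,0)$, and at $r_i=\frac12$ we have $(\fG,\fD)=(0,\frac12)$.

Given $y$, take $n=3|y|+3$ and choose $r$ as follows. It begins with $1$. It
continues with $(1,\frac12,1)$ for each letter $0$ of $y$ and with $(\frac12,1,1)$
for each letter $1$. It ends with $(\frac12,\frac12,\frac12)$. The factor $\fD$
vanishes in the term $\fD\fC^n$ and in the terms of all words shorter than $y$. For
every other word of length $|y|$, some factor $\fG$ vanishes. What remains is
$\frac14\varepsilon^{n+1}h(y)$, so $h(y)\geq0$.

\textbf{(Problem 2)} Let $V$ start with rate $1$ and then follow the source built
from $-b$. Its first $n+1$ rates have law
\[
\fS\Bigl(\fC^n-\sum_{m<n}E_m\fD\fC^{n-m-1}\Bigr).
\]
With $\lambda_i=3/2$, the last expectation in~\eqref{eq:tangent} is obtained by
substituting $\fF=1+\xi_i/3$ and $\fS=1-\xi_i/3$ at position $i$. Then $\fC=1$,
$\fD=2\xi_i/3$ and $\fG=1-\xi_i$.

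If $h\geq0$, the value is at most $1$ for all $\xi\in\{0,1\}^{n+1}$. If $h(y)<0$,
take the vector $r$ chosen above, and put $\xi_i=0$ where $r_i=1$ and $\xi_i=1$
elsewhere. The value is then $1-\frac13\varepsilon^{n+1}h(y)>1$. By
Theorem~\ref{thm:moments}, $U_0\safe V$ if and only if $h\geq0$.

It remains to show that $U_0\ft V$ always holds. Apply~\eqref{eq:tangent} for
product composition with all $\theta_i=1$. By the symmetry of $H_t$, all $\xi_i$
equal one number $\xi$. By~\eqref{eq:Pn}, the expectation is at most
$(1-\xi/3)(1+\xi/3)\leq1$.
\end{proof}

The proof rules out a whole range of alternative relations. Say that $U$
\emph{dominates $V$ pathwise} if, along every word, the two processes can be coupled
so that each sampled residence time of $U$ is at most the corresponding one of $V$.

\begin{corollary}
Let $f$ be minimum, maximum or product. Let $R$ be a relation on finite total
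Markovian processes with rational data. Suppose that $R$ contains pathwise
domination, is contained in $\ft$, and is preserved by composition with such
processes. Then $R$ is undecidable, even with one action.
\end{corollary}
\begin{proof}
Take $U$ as in Problem 1. If $(U,V_0)\in R$, then~\eqref{eq:safe} holds for all
rational $\theta_i$, so $h\geq0$. Conversely, suppose that $h\geq0$, and read the
products in $\Delta_n$ as product measures. Each has one factor $\Exp2-\Exp1$, and
its other factors are positive. So every bounded increasing Borel function of the
residence times has no larger expectation under $U$ than under $V_0$. By
Strassen's theorem~\cite{Strassen}, this is equivalent to the existence of a
coordinatewise ordered coupling. Hence $(U,V_0)\in R$.
\end{proof}

\section{Conclusion}
We have shown that synchronous composition preserves the faster-than relation only
when it is sequential up to a time change. For continuous composition functions we
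have determined the non-blocking contexts that are anomaly-free, which answers the
first question of~\cite{PBL} for these contexts. As for the second question,
consider the three standard rate functions. Whether a finite non-blocking context
is safe for all components is decided by a graph search, whereas it is undecidable
whether a pair of components is safe in all contexts.

Several cases remain open. We have not treated memoryless schedulers with more
than one action, or contexts that can reach a state without transitions. For
general residence times, we have not classified the contexts that are safe for
total components only. Finally, our undecidability proof relies on exact
cancellations, and it would be interesting to know whether safe replacement can be
decided up to an arbitrarily small speed-up.

\end{document}
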